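# THE EQUATION FOR THE CONVEX ENVELOPE FOLLOWS FROM COMPARISON WITH CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Oberman's theorem that the convex envelope of a lower semicontinuous function on $\mathbb{R}^n$, when finite, is a viscosity solution of a nonlinear obstacle problem. The two viscosity inequalities are read off from Taylor's formula, the convexity inequality, and the fact that constants are convex.

## 1. Introduction

We prove directly from the definitions that the convex envelope $u$ of a function $g:\mathbb{R}^n\to\mathbb{R}$ is a viscosity solution of

$$\max\{u(x)-g(x),\,-\lambda_1[u](x)\}=0, \tag{Ob}$$

where $\lambda_1[u]$ denotes the least eigenvalue of $D^2u$. This is the main theorem of Oberman [8, Theorem 2], which is stated there without hypotheses on $g$. We assume only that $u$ is finite. If $g$ is not lower semicontinuous, the supersolution inequality is read, as usual, with the lower semicontinuous envelope of $g$; otherwise the statement can fail (see §3).

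The proof in [8] has two ingredients. The first is that viscosity solutions of $-\lambda_1[v]\le0$ are convex, a result which goes back to Alvarez, Lasry and Lions [1, Lemma 1]. The second is Perron's method, which rests on the stability of subsolutions under suprema and on a bump construction [5, §4]. Oberman and Ruan [9, §2] follow the same route on bounded domains, together with a comparison principle. Our proof uses none of these tools.

The closest arguments we know were given for the Dirichlet problem for $\lambda_1[u]=0$, and they can be adapted to (Ob). Blanc and Rossi [2, §3] raise a test function $\phi$ and patch $\max\{u,\phi+\epsilon\}$ into $u$. One must then check that the patched function is convex and admissible. Oberman and Silvestre [10, Theorem 3.2] take a supporting plane, find a positive gap around its contact set by compactness, and then raise or tilt the plane.

Our argument descends from this idea of raising a plane, but it needs no patching, supporting hyperplane theorem, contact set or compactness. Once the tangent plane of the test function has been subtracted, the maximality of $u$ is needed only against constants, in the familiar form $\inf g\le u$. The whole supersolution property then comes down to one line, (4) below. The geometry behind that line is classical: a strongly exposed point of the closed convex hull of a set lies in the closure of the set. The passage from a strictly convex test function to a global lower bound also occurs in games with incomplete information; see [3] and [6, §8.2].

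The proof in [8] also identifies the envelope as the largest subsolution. So that this is not lost, we recover it for continuous $g$ at the end of §2, along with a short proof of the convexity criterion. The main theorem does not depend on that material.

## 2. Verification of the equation

The convex envelope of $g:\mathbb{R}^n\to\mathbb{R}$ is

$$u(x)=\sup\{v(x)\mid v:\mathbb{R}^n\to\mathbb{R}\text{ convex},\ v\le g\}. \tag{CE}$$

It is finite exactly when at least one such $v$ exists. In that case $u$ is convex and $u\le g$. Like every real-valued convex function on $\mathbb{R}^n$, it is continuous [11, Corollary 10.1.1].

Two further facts are immediate from (CE). If $\ell$ is affine, the envelope of $g-\ell$ is $u-\ell$. And since any constant below $g$ is admissible,

$$\inf_{\mathbb{R}^n} g\le u(x)\quad\text{for every }x. \tag{1}$$

A *test function* is a twice-differentiable function $\phi$. It *touches $v$ from above* at $x$ if $\phi(x)=v(x)$ and $\phi\ge v$ near $x$. Touching from below is defined by reversing the inequality.

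We number the theorems as in [8]. The first is needed only for Corollary 3, and we prove it after the main theorem.

**Theorem 1.** *An upper semicontinuous function $v:\mathbb{R}^n\to\mathbb{R}$ is convex exactly when, for every test function $\phi$,*

$$\lambda_1[\phi](x)\ge0\quad\text{at each local maximum point }x\text{ of }v-\phi. \tag{2}$$

Write

$$g_*(x)=\lim_{r\downarrow0}\ \inf_{|y-x|<r}g(y),$$

so that $g_*=g$ when $g$ is lower semicontinuous.

**Definition 1.** An upper semicontinuous $v:\mathbb{R}^n\to\mathbb{R}$ is a *subsolution* of (Ob) if each test function $\phi$ touching $v$ from above at a point $x$ satisfies

$$\phi(x)\le g(x)\quad\text{and}\quad\lambda_1[\phi](x)\ge0.$$

A lower semicontinuous $v:\mathbb{R}^n\to\mathbb{R}$ is a *supersolution* if each test function $\phi$ touching $v$ from below at a point $x$ satisfies

$$\phi(x)\ge g_*(x)\quad\text{or}\quad\lambda_1[\phi](x)\le0.$$

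A *viscosity solution* is a function with both properties.

For lower semicontinuous $g$ this is [8, Definition 2], with the tacit normalization $\phi(x)=v(x)$ written out.

**Theorem 2.** *If the convex envelope $u$ of $g:\mathbb{R}^n\to\mathbb{R}$ is finite, then $u$ is a viscosity solution of* (Ob) *in the sense of Definition 1.*

*Proof.* 1. Let $\phi$ touch $u$ from above at $x$. Then $\phi(x)=u(x)\le g(x)$. For every unit vector $e$ and small $t>0$,

$$\phi(x+te)-2\phi(x)+\phi(x-te)\ \ge\ u(x+te)-2u(x)+u(x-te)\ \ge\ 0. \tag{3}$$

Dividing by $t^2$ and letting $t\to0$ gives $e^TD^2\phi(x)e\ge0$. Thus $\lambda_1[\phi](x)\ge0$.

2\. Let $\phi$ touch $u$ from below at a point, which we take as the origin, and suppose $\lambda_1[\phi](0)>0$. We must show that $g_*(0)\le\phi(0)$. Subtract the tangent plane of $\phi$ at $0$ from $\phi$, $u$ and $g$. Then $u(0)=\phi(0)=0$, and Taylor's formula gives $c>0$ such that $u(y)\ge\phi(y)\ge c|y|^2$ near $0$. For every small $r>0$, convexity of $u$ on the segment $[0,y]$ yields

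$$g(y)\ \ge\ u(y)\ \ge\ \frac{|y|}{r}\,u\!\left(\frac{ry}{|y|}\right)\ \ge\ cr^2\qquad\text{whenever }|y|\ge r. \tag{4}$$

But $\inf g\le u(0)=0$ by (1). Hence $\inf_{|y|<r}g(y)\le0$, and letting $r\to0$ gives $g_*(0)\le0=\phi(0)$. $\square$

The main theorem is now proved. The rest of the section concerns maximality.

**Corollary 3.** *If $g$ is continuous and its convex envelope $u$ is finite, then*

$$u(x)=\max\{v(x)\mid v\text{ is a subsolution of (Ob)}\}. \tag{Pe}$$

*In particular, $u$ is the largest viscosity solution.*

*Proof.* By Theorem 2, $u$ is a solution. Any subsolution $v$ is convex by Theorem 1, so by (CE) it suffices to show that $v\le g$. Fix $x$, and let $x_k$ maximize $v(y)-k|y-x|^2$ over $|y-x|\le1$. Then $k|x_k-x|^2\le v(x_k)-v(x)$, and the right side is bounded above, so $x_k\to x$. For large $k$ a paraboloid therefore touches $v$ from above at $x_k$, and

$$v(x)\le v(x_k)\le g(x_k)\to g(x).\qquad\square$$

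The test function in the next proof is the one used in [8], [7, Proposition 2.6] and [4, Proposition 4.2], the last of which follows [1]. Those proofs work on a cylinder and treat its ends and its side separately. On a ball, one boundary check is enough.

*Proof of Theorem 1.* If $v$ is convex, add a constant to $\phi$ so that $\phi(x)=v(x)$. Then (3), with $v$ in place of $u$, gives (2).

Conversely, assume (2). Fix $y\ne z$, an affine function $\ell$ equal to $v$ at $y$ and $z$, and $\epsilon>0$. Let $B$ be the closed ball with diameter $[y,z]$, and let $d(x)$ be the distance from $x$ to the line through $y$ and $z$. Consider the quadratic polynomials

$$\phi_M(x)=\ell(x)+\epsilon+\epsilon\,(x-y)\cdot(z-x)+M\,d(x)^2,\qquad M>0.$$

The open sets $\{v<\phi_M\}$ increase with $M$. They cover $\partial B$, because they contain $y$ and $z$, and $d>0$ on the rest of $\partial B$. By compactness, $v<\phi_M$ on $\partial B$ for some $M$.

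The second derivative of $\phi_M$ in the direction $(z-y)/|z-y|$ is $-2\epsilon$ everywhere. So by (2), the maximum of $v-\phi_M$ over $B$ is attained on $\partial B$, and $v<\phi_M$ throughout $B$. On $[y,z]$ we have $d=0$, so letting $\epsilon\to0$ gives $v\le\ell$ there. Thus $v$ is convex. $\square$

## 3. The role of the hypotheses

**3.1. Semicontinuity of the obstacle.** For general $g$, one cannot replace $g_*$ by $g$ in Definition 1. Take $g(x)=|x|^2$ for $x\ne0$ and $g(0)=1$. The envelope is $u(x)=|x|^2$. The test function $\phi=u$ touches it from below at the origin, where $\phi(0)<g(0)$ and $\lambda_1[\phi](0)=2$.

Corollary 3, unlike Theorem 2, can fail when $g$ is merely lower semicontinuous. Take $g(x)=|x|$ for $x\neq0$ and $g(0)=-1$. No test function touches $v(x)=|x|$ from above at the origin, so $v$ is a subsolution. Yet $v(0)>g(0)\ge u(0)$.

**3.2. Behavior at infinity.** No growth condition beyond the finiteness of $u$ was used. In this generality (Ob) need not have a unique solution: when $g=0$, every nonpositive constant is one. For continuous $g$, the envelope is singled out among the solutions by (Pe).

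**3.3. Dimension.** Since the proof of Theorem 2 uses no compactness, it applies unchanged to a continuous $g$ with finite envelope on a real Hilbert space. One takes twice Fréchet differentiable test functions and sets $\lambda_1[\phi](x)=\inf_{|e|=1}\langle D^2\phi(x)e,e\rangle$. The envelope is then continuous because it is convex and locally bounded above.
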